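\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\T}{\mathsf{T}}

\begin{document}

\title{Expected Estimation Error of Innovation-Based Secrecy Encoding with no Acknowledgments: A~Short~Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor that receives no acknowledgments can hinder an eavesdropper by switching at random between sending the state and sending a masked innovation.
Kennedy, Ford, Quevedo and Dressler introduced this scheme for marginally stable or unstable linear processes with i.i.d.\ dropouts and scheduling.
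They showed that, if state packets arrive often enough, the legitimate estimator's expected error covariance converges to a multiple of the solution of a Lyapunov equation.
We give a short self-contained proof.
The estimation error is the sum of those noise terms that occur in no received packet, so it suffices to find the probability that one given term is of this kind.
No Kalman update, covariance recursion or Markov chain is needed, and the noises need only be independent rather than Gaussian.
The same decomposition gives the error of their naive, suspicious and smart eavesdroppers, whose decisions are independent of the noise.
Their secrecy theorems then follow from scalar weights.
\end{abstract}

\section{INTRODUCTION}

\IEEEPARstart{S}{tate} information sent over a wireless link can be overheard, and the dynamics of the process can be used to limit what the listener learns.
Existing designs withhold packets at random \cite{TGP17}, schedule them according to the receiver's performance \cite{LQDD19}, or encode them relative to the last acknowledged packet \cite{TGP20}.
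The last two need feedback from the receiver, which may be absent or jammed.

Kennedy, Ford, Quevedo and Dressler \cite{KFQD} proposed a scheme without feedback.
The sensor sends the state with probability $\mu_d$, and otherwise sends the one step innovation plus a mask known to the legitimate estimator.
A choice between state and innovation packets had been studied, for a different purpose, in \cite{NLDQ14}.
The main theorem of \cite{KFQD}, Theorem~4.3,\footnote{All statement numbers of \cite{KFQD}, and all comparisons with it, refer to the arXiv version.} concerns dynamics $A$, noise covariance $Q$, and an i.i.d.\ channel with reception probability $\mu$.
It says that if $(1-\mu\mu_d)\rho(A)^2<1$, then the expected error covariance of the minimum mean square error (MMSE) estimate tends to $(1-\mu)S$, where $S=(1-\mu\mu_d)ASA^\T+Q$.
Their secrecy results compare this with the error of a class of eavesdroppers.

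The proofs in \cite{KFQD} follow the covariance forward in time.
The Gaussian measurement update is evaluated for each of three channel outcomes.
The resulting recursion is averaged and solved by induction or, in a second proof, summed against the stationary law of an infinite Markov chain.
The eavesdropper requires another case analysis and another induction.
The comparison uses a third induction, for monotonicity of Lyapunov solutions, and the stability criterion of \cite{XH05}.
Related schemes that send pure noise have also been analyzed by Markov chains \cite{CKQ22,CKQ23}.

In this article we fix the time and follow one noise term instead.
When every packet carries the state, it is well known that the error is the sum of the noise terms since the last receipt; see for example \cite{Ayan19,Champati19}.
We borrow this representation.
Innovation packets turn the interval of unknown terms into a random subset, and the Markov chain of \cite{KFQD} in effect lists all such subsets.
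Our observation is that, by linearity of expectation, only the probability that a given term lies in the subset matters.
A term of age $\ell$ is unknown exactly when its own packet was dropped and no state has arrived since.
This has probability $(1-\mu)(1-\mu\mu_d)^\ell$, which is the coefficient of $A^\ell Q(A^\ell)^\T$ in the series for $(1-\mu)S$.

\emph{Summary of contributions:} We work in the model of \cite{KFQD}, with independent noises that need not be Gaussian.
\begin{enumerate}
\item We obtain the MMSE estimate, its expected error covariance at every time, and \cite[Theorem~4.3]{KFQD} from one splitting of the state into known and unknown terms.
\item For eavesdroppers that copy or discard packets independently of the noise, we obtain \cite[Theorem~5.2]{KFQD} in the same way, with an index corrected in its initial term.
\item We deduce the secrecy results \cite[Corollaries~5.3 and~5.4, Theorems~5.8 and~5.9]{KFQD} term by term. Relative secrecy against the smart eavesdropper on an equal or worse channel is shown at every time $k\geq1$, as well as in the limit.
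\end{enumerate}
No result of \cite{KFQD} or of filtering theory is used in the proofs.

Sections~\ref{sec:problem} and~\ref{sec:encoding} describe the model and the encoding.
Section~\ref{sec:est} treats the legitimate estimator, Section~\ref{sec:eaves} treats the eavesdroppers, and Section~\ref{sec:conc} concludes.

\section{REMOTE STATE ESTIMATION MODEL}
\label{sec:problem}
This section recalls the process and the channels of \cite{KFQD}.

\subsection{System Dynamics}
The state $x_k\in\mathbb{R}^n$ obeys
\begin{equation}
x_{k+1}=Ax_k+w_k,\qquad k\geq0,
\label{eq:dyn}
\end{equation}
where $A$ has spectral radius $\rho=\rho(A)\geq1$.
The vectors $x_0,w_0,w_1,\dots$ are independent with zero mean, and $\Cov x_0=\Sigma_0$ and $\Cov w_k=Q$ are positive definite.
We write $w_{-1}=x_0$, and denote the smallest eigenvalue of $Q$ by $\lambda>0$.

\subsection{Channel Model}
At each time the sensor sends a packet $z_k$.
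Let $\gamma_k=1$ if the legitimate estimator receives it and $\gamma_k=0$ otherwise, and define $\gamma_k^e$ likewise for the eavesdropper.
Both sequences are i.i.d., with
\begin{equation*}
\mathbb{P}(\gamma_k=1)=\mu>0,\qquad \mathbb{P}(\gamma_k^e=1)=\mu_e>0 .
\end{equation*}
The sensor observes neither sequence.

\section{INNOVATION BASED ENCODING}
\label{sec:encoding}
We now state the scheme and the secrecy notions of \cite{KFQD}, and then express each packet in terms of the noise.

\subsection{Encoding Mechanism}
The sensor and the legitimate estimator share a schedule $\nu_k\in\{0,1\}$ and zero mean masks $\chi_k$, $k\geq1$.
The packet is
\begin{equation}
z_k=\begin{cases}
x_k, & \nu_k=0 \quad\text{(state)},\\
x_k-Ax_{k-1}+\chi_k, & \nu_k=1 \quad\text{(innovation)}.
\end{cases}
\label{eq:code}
\end{equation}
Here $\nu_0=0$, while $\nu_1,\nu_2,\dots$ are i.i.d.\ and independent of the channels, with $\mathbb{P}(\nu_k=0)=\mu_d\in(0,1)$.
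The masks satisfy
\begin{equation}
\Cov\chi_k=\Cov(Ax_{k-1}),
\label{eq:mask}
\end{equation}
which is \cite[Eq.~(7)]{KFQD} written compactly.

We call $w_{-1},w_0,\dots$ and $\chi_1,\chi_2,\dots$ the \emph{noises}.
They are independent of one another, and jointly independent of the schedule and the channels.
The uncorrelated (jointly) Gaussian noises of \cite{KFQD} are a special case.

The legitimate information $\mathcal{I}_k$ consists of $\gamma_j$, $\gamma_jz_j$, $\nu_j$ and $\chi_j$ for $j\leq k$.
The MMSE estimate and its error covariance are
\begin{equation*}
\hat{x}_{k|k}=E[x_k\mid\mathcal{I}_k],\qquad P_{k|k}=\Cov(x_k\mid\mathcal{I}_k).
\end{equation*}

\subsection{State Secrecy}
Let $E[P^e_{k|k}]$ be the mean square error matrix of an eavesdropper's estimate of $x_k$.

\begin{definition}[Relative Secrecy \cite{KFQD}]
\label{def:rel}
Relative secrecy holds when $\trace E[P_{k|k}]$ is bounded in $k$ and is strictly below $\trace E[P^e_{k|k}]$ at each $k\geq1$.
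\end{definition}

\begin{definition}[Perfect Secrecy \cite{TGP17}]
\label{def:perf}
Perfect secrecy holds when $\trace E[P_{k|k}]$ is bounded in $k$ and $\trace E[P^e_{k|k}]\to\infty$.
\end{definition}

\subsection{Noise Decomposition}
Fix a time $k$. For $0\leq j\leq k$ put
\begin{equation*}
u_j=A^{k-j}w_{j-1},\qquad C_{k,j}=\Cov u_j .
\end{equation*}
Thus $C_{k,0}=A^k\Sigma_0(A^k)^\T$, and $C_{k,j}=A^{k-j}Q(A^{k-j})^\T$ for $j\geq1$.
By \eqref{eq:dyn} and \eqref{eq:code} we have $x_k=u_0+\dots+u_k$ and, for $0\leq t\leq k$,
\begin{equation}
A^{k-t}z_t=\begin{cases}
u_0+\dots+u_t, & \nu_t=0,\\
u_t+A^{k-t}\chi_t, & \nu_t=1.
\end{cases}
\label{eq:packets}
\end{equation}
So $x_k$ is a sum of independent terms, of which a state packet reveals a partial sum and an unmasked innovation reveals a single term.

Every expected error covariance below is a weighted sum of the $C_{k,j}$, where we take $0^0=1$.
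To pass to the limit we use the textbook series solution of the Lyapunov equation \cite{AM79} and a trace bound.

\begin{lemma}
\label{lem:series}
(i) Let $q\geq0$ and $q\rho^2<1$. As $k\to\infty$, $q^kC_{k,0}\to0$ and $\sum_{j=1}^kq^{k-j}C_{k,j}$ tends to the unique solution of $X=qAXA^\T+Q$.

(ii) For $1\leq j\leq k$, $\trace C_{k,j}\geq\lambda\rho^{2(k-j)}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:series}.
\end{proof}

\section{LEGITIMATE ESTIMATOR PERFORMANCE}
\label{sec:est}
The following is \cite[Theorem~4.3]{KFQD}, together with its finite time form and its converse.

\begin{theorem}
\label{thm:main}
For every $k\geq0$,
\begin{equation}
E[P_{k|k}]=(1-\mu)\sum_{j=0}^k(1-\mu\mu_d)^{k-j}C_{k,j}.
\label{eq:legit}
\end{equation}
If
\begin{equation}
\frac1\mu\Bigl(1-\frac1{\rho^2}\Bigr)<\mu_d,
\label{eq:stable}
\end{equation}
then $E[P_{k|k}]\to(1-\mu)S$, where $S$ is the unique solution of
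\begin{equation*}
S=(1-\mu\mu_d)ASA^\T+Q .
\end{equation*}
If \eqref{eq:stable} fails and $\mu<1$, then $\trace E[P_{k|k}]\to\infty$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:legit}.
\end{proof}

The proof uses the set of \emph{missing} indices
\begin{align}
L=\{\,0\leq j\leq k:{}&\ \gamma_j=0,\text{ and no state packet}\nonumber\\
&\text{ is received at }j+1,\dots,k\,\}.
\label{eq:missing}
\end{align}
The terms $u_j$ with $j\notin L$ have a known sum, and nothing has been observed about the others.
Hence $P_{k|k}=\sum_{j\in L}C_{k,j}$, and the weight of $C_{k,j}$ in \eqref{eq:legit} is $\mathbb{P}(j\in L)$.

This explains the two probabilities in the limit.
A term goes missing with probability $1-\mu$, and then stays missing with probability $1-\mu\mu_d$ at each step.

\begin{remark}
The three case recursion \cite[Theorem~4.1]{KFQD}, on which both earlier proofs rest, is here a by-product.
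Advancing from $k-1$ to $k$ replaces each $C_{k-1,j}$ by $AC_{k-1,j}A^\T$.
A dropout adds $k$ to $L$, a received state empties $L$, and a received innovation leaves $L$ unchanged.
So $P_{k|k}$ equals $AP_{k-1|k-1}A^\T+Q$, $0$, or $AP_{k-1|k-1}A^\T$, respectively.
\end{remark}

\section{EAVESDROPPER PERFORMANCE}
\label{sec:eaves}
We first compute the error of the class of eavesdroppers in \cite{KFQD}, and then specialize to its three types.

\subsection{Expected Performance}
At each time the eavesdropper makes a decision $b_k\in\{0,1\}$.
We say that it \emph{uses} packet $k$ if $\gamma_k^eb_k=1$.
Starting from $\hat{x}^e_{-1}=0$, it sets
\begin{equation*}
\hat{x}^e_k=\begin{cases}
z_k, & \text{if packet $k$ is used},\\
A\hat{x}^e_{k-1}, & \text{otherwise}.
\end{cases}
\end{equation*}
As in the analysis of \cite{KFQD}, the decision may depend on the type of the packet but not on the noises.
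Precisely, the triples $(\gamma^e_k,\nu_k,b_k)$ are independent over time, identically distributed for $k\geq1$, and jointly independent of the noises.
Let $P^e_{k|k}$ be the second moment of $x_k-\hat{x}^e_k$ given these triples.

For $k\geq1$, the probabilities of using no packet and of using an innovation are
\begin{equation*}
p_d^e=\mathbb{P}(\gamma_k^eb_k=0),\qquad p_i^e=\mathbb{P}(\gamma_k^eb_k\nu_k=1).
\end{equation*}
Since packet $0$ is always a state, we give it a separate probability $p_0^e=\mathbb{P}(\gamma_0^eb_0=0)\geq1-\mu_e$.
The convention of \cite{KFQD} is the case $p_0^e=p_d^e$.

\begin{theorem}
\label{thm:eaves}
For an eavesdropper in this class and every $k\geq0$,
\begin{align}
E[P^e_{k|k}]={}&p_0^e(p_d^e)^kC_{k,0}+\sum_{j=1}^k(p_d^e)^{k-j+1}C_{k,j}\nonumber\\
&+2p_i^e\sum_{t=1}^k(p_d^e)^{k-t}\sum_{j=0}^{t-1}C_{k,j}.
\label{eq:eaves}
\end{align}
\end{theorem}
\begin{proof}
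See Appendix~\ref{app:eaves}.
\end{proof}

The first line accounts for the terms that entered after the last used packet.
The second accounts for the case where that packet was an innovation.
Each earlier term then counts twice, once because it is absent from the packet and once through the mask.

\begin{remark}
After reindexing, the last two terms of \eqref{eq:eaves} are those of \cite[Theorem~5.2]{KFQD}.
The first term is printed there as $(p_d^e)^kA^{k-1}\Sigma_0(A^{k-1})^\T$, in which each exponent is too small by one.
For example, take $A=Q=\Sigma_0=1$, $\mu_e=\mu_d=\frac12$ and $b_k\equiv1$.
The mean square error at $k=1$ is $\frac12(\frac12+1)+\frac14\cdot2=\frac54$, whereas the printed formula gives $\frac32$.
The secrecy conclusions of \cite{KFQD} are unaffected.
\end{remark}

\subsection{Naive and Suspicious Eavesdroppers}
The naive eavesdropper uses everything it receives, so $p_i^e=\mu_e(1-\mu_d)$.
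The suspicious eavesdropper decides at random and accepts a received innovation with probability $\bar\mu_b>0$, so $p_i^e=\mu_e(1-\mu_d)\bar\mu_b$.
In both cases $p_i^e>0$, and the next result gives \cite[Corollaries~5.3 and~5.4]{KFQD}.

\begin{corollary}
\label{cor:naive}
If $p_i^e>0$, then $\trace E[P^e_{k|k}]\to\infty$.
If \eqref{eq:stable} also holds, the scheme achieves perfect secrecy against this eavesdropper.
\end{corollary}
\begin{proof}
Keep only the summand $t=k$ of \eqref{eq:eaves}.
By Lemma~\ref{lem:series}(ii) and $\rho\geq1$, its trace is at least $2p_i^e\lambda(k-1)$.
Under \eqref{eq:stable}, $E[P_{k|k}]$ converges and so is bounded.
\end{proof}

\subsection{Smart Eavesdropper}
The smart eavesdropper has $b_k=1-\nu_k$ for $k\geq1$, so it uses exactly the states it receives.
Then $p_i^e=0$ and $p_d^e=1-\mu_e\mu_d>0$, and only the first line of \eqref{eq:eaves} remains.
If
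\begin{equation}
\frac1{\mu_e}\Bigl(1-\frac1{\rho^2}\Bigr)<\mu_d,
\label{eq:estable}
\end{equation}
then Lemma~\ref{lem:series}(i) gives $E[P^e_{k|k}]\to p_d^eS^e$, where $S^e=p_d^eAS^eA^\T+Q$.
This is \cite[Lemma~5.6]{KFQD}.

\begin{theorem}
\label{thm:rel}
If $\mu_e\leq\mu$, then for every $k\geq1$ the smart eavesdropper satisfies
\begin{equation*}
E[P^e_{k|k}]-E[P_{k|k}]\succeq(\mu-\mu_e\mu_d)\,Q\succ0 .
\end{equation*}
If \eqref{eq:stable} also holds, the scheme achieves relative secrecy against it.
\end{theorem}
\begin{proof}
We have $p_d^e\geq1-\mu\mu_d\geq1-\mu$ and $p_0^e\geq1-\mu$.
So each $C_{k,j}$ has at least as much weight in \eqref{eq:eaves} as in \eqref{eq:legit}.
For $C_{k,k}=Q$ the weights differ by $\mu-\mu_e\mu_d>0$.
Boundedness follows from Theorem~\ref{thm:main}.
\end{proof}

The gap does not depend on $k$, so the inequality stays strict in the limit.
Since \eqref{eq:estable} implies \eqref{eq:stable} when $\mu_e\leq\mu$, this contains \cite[Theorem~5.8]{KFQD}.
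The next result is \cite[Theorem~5.9]{KFQD}.

\begin{theorem}
\label{thm:perf}
If $\mu_e<\mu$, $\rho>1$, and
\begin{equation}
\frac1\mu\Bigl(1-\frac1{\rho^2}\Bigr)<\mu_d\leq\frac1{\mu_e}\Bigl(1-\frac1{\rho^2}\Bigr),
\label{eq:range}
\end{equation}
then the scheme achieves perfect secrecy against the smart eavesdropper.
\end{theorem}
\begin{proof}
The left inequality bounds $E[P_{k|k}]$ by Theorem~\ref{thm:main}.
The right inequality says that $p_d^e\rho^2\geq1$.
By \eqref{eq:eaves} and Lemma~\ref{lem:series}(ii),
\begin{equation*}
\trace E[P^e_{k|k}]\geq p_d^e\lambda\sum_{j=1}^k(p_d^e\rho^2)^{k-j}\geq p_d^e\lambda k. \qedhere
\end{equation*}
\end{proof}

\begin{remark}
In the range \eqref{eq:range}, the divergence persists even if the eavesdropper learns the schedule and the masks.
Its MMSE estimate is then described by Theorem~\ref{thm:main} with $\mu_e<1$ in place of $\mu$, and the last part of that theorem applies.
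This is the threshold effect used for packet withholding in \cite{TGP17}.
\end{remark}

\section{CONCLUSIONS}
\label{sec:conc}
We have rederived the expected error and secrecy theorems of \cite{KFQD} by writing the state as a sum of independent terms and finding the weight of each term in the error.
For the legitimate estimator this one step identifies the optimal estimate and produces the Lyapunov series.
The secrecy statements then reduce to inequalities between weights.

Formula \eqref{eq:eaves} requires decisions that are independent of the noises.
We leave open the exact error of an eavesdropper whose test depends on the packet values.

\appendices

\section{Lyapunov Series}
\label{app:series}
\begin{proof}[Proof of Lemma~\ref{lem:series}]
(i) The matrix $F=\sqrt{q}A$ has spectral radius below one, so its powers decay geometrically.
Hence $q^kC_{k,0}=F^k\Sigma_0(F^k)^\T\to0$, and the given sum converges to $X=\sum_{\ell\geq0}F^\ell Q(F^\ell)^\T$, which satisfies $X=FXF^\T+Q$.
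The difference $D$ of two solutions satisfies $D=F^\ell D(F^\ell)^\T\to0$.

(ii) With $\ell=k-j$, we have $\trace C_{k,j}\geq\lambda\trace\bigl(A^\ell(A^\ell)^\T\bigr)\geq\lambda\|A^\ell\|_2^2\geq\lambda\rho^{2\ell}$.
\end{proof}

\section{Legitimate Estimator Error Covariance}
\label{app:legit}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on $(\gamma_j,\nu_j)_{j\leq k}$.
These variables belong to $\mathcal{I}_k$, and fixing them does not change the joint law of the noises.
Let $t\leq k$ be the time of the last received state packet, with $t=-1$ if there is none.
The set \eqref{eq:missing} is $L=\{t<j\leq k:\gamma_j=0\}$, so
\begin{equation*}
x_k=\Bigl(\sum_{j=0}^{t}u_j+\sum_{j=t+1}^{k}\gamma_ju_j\Bigr)+\sum_{j\in L}u_j .
\end{equation*}
The bracket is a function of $\mathcal{I}_k$ by \eqref{eq:packets}, since every packet received after $t$ is an innovation with a known mask.
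The noise $w_{j-1}$ occurs only in packet $j$ and in later state packets, and for $j\in L$ none of these was received.
Thus $(w_{j-1})_{j\in L}$ is independent of $\mathcal{I}_k$.
These vectors are independent with zero mean, so the bracket is $\hat{x}_{k|k}$ and
\begin{equation*}
P_{k|k}=\sum_{j\in L}C_{k,j}.
\end{equation*}

Now remove the conditioning.
By \eqref{eq:missing} and independence over time,
\begin{equation*}
\mathbb{P}(j\in L)=(1-\mu)q^{k-j},\qquad q=1-\mu\mu_d,
\end{equation*}
and taking expectations gives \eqref{eq:legit}.
Condition \eqref{eq:stable} says that $q\rho^2<1$, so Lemma~\ref{lem:series}(i) gives the limit.
If $q\rho^2\geq1$, Lemma~\ref{lem:series}(ii) gives $\trace E[P_{k|k}]\geq(1-\mu)\lambda k$.
\end{proof}

\section{Eavesdropper Error Covariance}
\label{app:eaves}
\begin{proof}[Proof of Theorem~\ref{thm:eaves}]
Let $\tau\leq k$ be the time of the last used packet, so that $\hat{x}^e_k=A^{k-\tau}z_\tau$.
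If there is none, put $\tau=-1$; then $\hat{x}^e_k=0$.
By \eqref{eq:packets},
\begin{equation*}
x_k-\hat{x}^e_k=\sum_{j=\tau+1}^ku_j+\nu_\tau\Bigl(\sum_{j=0}^{\tau-1}u_j-A^{k-\tau}\chi_\tau\Bigr),
\end{equation*}
where the term with $\nu_\tau$ is absent if $\tau\leq0$.
Given the triples $(\gamma^e_j,\nu_j,b_j)$, the vectors on the right are independent with zero mean.
By \eqref{eq:mask}, $A^{k-t}\chi_t$ has the same covariance as $A^{k-t+1}x_{t-1}=u_0+\dots+u_{t-1}$.
Therefore
\begin{equation*}
P^e_{k|k}=\sum_{j=\tau+1}^kC_{k,j}+2\nu_\tau\sum_{j=0}^{\tau-1}C_{k,j}.
\end{equation*}
The event $\tau<j$ means that no packet is used at times $j,\dots,k$.
Its probability is $(p_d^e)^{k-j+1}$ for $j\geq1$, and $p_0^e(p_d^e)^k$ for $j=0$.
For $1\leq t\leq k$, the event $\{\tau=t,\ \nu_t=1\}$ has probability $p_i^e(p_d^e)^{k-t}$.
Taking expectations gives \eqref{eq:eaves}.
\end{proof}

\end{document}
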